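# A relaxed inertial and viscosity method for possibly inconsistent split feasibility problems: convergence for almost every matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Che, Zhuang, Wang and Chen proved that a relaxed inertial and viscosity method converges on consistent split feasibility problems. We add a damped slack variable and a restart rule to their method and remove the consistency assumption. Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty level sets of arbitrary finite convex functions. Under parameter rules that do not depend on the problem, the iterates converge to a minimizer of $\operatorname{dist}(Ax,Q)$ over $C$ for every matrix $A$ outside a countable union of Lipschitz hypersurfaces, and hence for almost every $A$. No constraint qualification, boundedness or solvability is assumed. For $n\ge3$ the dimension of the exceptional set is optimal among first-order methods, including randomized ones. For $n\ge3$ we also show that one first-order method can handle all problems that have a minimizer and obey an error bound from a given family if and only if the moduli of the family have a common majorant up to constant factors. In that case the proposed method does so, with strong convergence in Hilbert spaces.

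**Keywords** Split feasibility problem · Inconsistent constraints · Inertial extrapolation · Viscosity approximation · Generic convergence

**Mathematics Subject Classification** 65K05 · 90C25 · 47J25

## 1 Introduction

Consider convex functions $c:\mathbb R^n\to\mathbb R$ and $q:\mathbb R^m\to\mathbb R$ whose level sets $C=\{x\mid c(x)\le0\}$ and $Q=\{y\mid q(y)\le0\}$ are nonempty, and a matrix $A\in\mathbb R^{m\times n}$. The split feasibility problem (SFP) of Censor and Elfving [7] asks for
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$
With noisy data, (1) may be inconsistent. One then looks for a *best approximate solution*, that is, a point of
$$\Gamma=\operatorname*{arg\,min}_{x\in C}\operatorname{dist}(Ax,Q). \tag{2}$$
Byrne's CQ algorithm [6],
$$x_{k+1}=P_C\big(x_k-tA^\top(I-P_Q)Ax_k\big),\qquad 0<t<2/\|A\|^2,$$
converges to such a point whenever one exists. It requires exact projections and a bound on $\|A\|$.

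Yang [27] replaced $C$ and $Q$ by half-spaces $C_k$ and $Q_k$ built from subgradients, and López et al. [16] introduced a stepsize that does not involve $\|A\|$. Che, Zhuang, Wang and Chen [10] combined these devices with inertia [22], a conjugate gradient type direction [24] and viscosity [18]. With $f_k(x)=\frac12\|(I-P_{C_k})x\|^2+\frac12\|(I-P_{Q_k})Ax\|^2$, their scheme is
$$\begin{cases}y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad t_k=4\rho_kf_k(y_k)/\|\nabla f_k(y_k)\|^2,\\ d_k=-t_k\nabla f_k(y_k)+\tau\beta_kd_{k-1},\qquad z_k=y_k+d_k,\\ x_{k+1}=\alpha_k\gamma g(z_k)+(I-\alpha_kD)P_{C_k}z_k.\end{cases} \tag{3}$$
Theorem 1 of [10] gives convergence under conditions on the parameters, provided that (1) is consistent and two residual sequences are bounded. Later work such as [21] weakens the conditions on inertia for consistent problems. Without consistency, (3) can fail for almost every matrix (Example 1 below).

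Inconsistent problems are usually treated with exact projections or nonexpansive mappings; see [12, 15] and the survey [9]. Subgradient projections for inconsistent inequalities are studied in [5], and Polyak-like steps for inconsistent feasibility problems in [29]. Censor, Mansour and Reem [8] find the nearest points of two intersections of compact convex sets by projecting onto the individual sets, assuming that the nearest pair is unique.

We modify (3) so that it solves (2), still using only half-space projections and a self-adaptive step. The results are as follows.

1. For all $C$ and $Q$, the iterates converge to a point of $\Gamma$ for every $A$ outside a countable union of Lipschitz hypersurfaces. This exceptional set depends only on $C$ and $Q$ (Theorem 2, the main result).
2. For $n\ge3$, every first-order method fails, for some $c$ and $q$, on a set of matrices of positive $(mn-1)$-dimensional measure (Theorem 3).
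3. For $n\ge3$, we characterize the families of error bounds under which one method converges for every matrix with $\Gamma\ne\emptyset$. Whenever some first-order method achieves this, ours does (Theorem 4).
4. The analysis contains [10, Theorem 1]. For the unchanged scheme (3) on consistent problems, it gives strong convergence in Hilbert spaces without the boundedness assumption, and with $\beta_k^2=o(\alpha_k)$ in place of $\beta_k\le\alpha_k^2$. We keep the on-line condition of [10] on $\theta_k$.

Several ingredients come from earlier work. Two vanishing parameters linked by an error bound are standard for hierarchical problems [17, 19]; see [1] for error bounds in consistent Halpern iterations. Small optimality steps are alternated with subgradient projections in [13, 26], and Theorem 1(b) is a result of the type proved in [13]. The restart is the expanding truncation of [11]. Our covering argument follows Zajíček's treatment of monotone operators [28], and its existence part is related to the generic closedness of linear images [4]. The lower bounds use the resisting oracle idea of [20].

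Section 2 collects notation and known facts. Section 3 gives the algorithm and its convergence, and Sect. 4 proves the optimality results.

## 2 Preliminaries

Unless Euclidean spaces are specified, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. The convex functions $c$ and $q$ are assumed bounded on bounded sets, which is automatic in finite dimensions. They are then weakly lower semicontinuous, and their subdifferentials are nonempty and bounded on bounded sets [2, Chap. 16]. We write $c_+=\max\{c,0\}$. The letter $M$ denotes constants independent of $k$.

**Lemma 1** ([2]) *Let $S$ be nonempty, closed and convex. For all $x$ and all $y\in S$,*

(i) $\langle x-P_Sx,\,x-y\rangle\ge\|x-P_Sx\|^2$;

(ii) $\|P_Sx-y\|^2\le\|x-y\|^2-\|P_Sx-x\|^2$.

Let $v$ be the element of least norm in the closure of $A(C)-Q$, and put
$$\Omega=\{(x,w)\mid x\in C,\ Ax-w\in Q\}.$$
The set $\Omega$ is nonempty, closed and convex, and $\Gamma=\{x\mid(x,v)\in\Omega\}$. If (1) is consistent, then $v=0$ and $\Gamma$ is its solution set. By Lemma 1(i),
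$$\langle v,w-v\rangle\ge0\qquad\text{for all }(x,w)\in\Omega. \tag{4}$$
In particular, $(x,w)\in\Omega$ and $\|w\|\le\|v\|$ imply $w=v$ and $x\in\Gamma$.

**Definition 1** A subset of $\mathbb R^{m\times n}$ is *thin* if it is covered by countably many Lipschitz hypersurfaces, that is, graphs of Lipschitz functions over hyperplanes.

A thin set has Lebesgue measure zero and $\sigma$-finite $(mn-1)$-dimensional Hausdorff measure.

**Definition 2** A *modulus* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0+)=0$ and $\varphi(t)/t$ is positive and nonincreasing for $t>0$. The function $c$ is *$\varphi$-regular* if on every ball there is a constant $K$ with
$$\operatorname{dist}(x,C)\le K\varphi(c_+(x)).$$
The same definition applies to $q$ and $Q$.

Every modulus satisfies
$$\varphi(t)\le\varphi(s)(1+t/s)\quad(s>0),\qquad \varphi(st)\ge s\varphi(t)\quad(0\le s\le1). \tag{5}$$
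If $\varphi=O(\psi)$ at $0$, then $\varphi$-regularity implies $\psi$-regularity. In particular, a *linear* error bound, $\varphi(t)=t$, implies regularity for every modulus. By Hoffman's theorem [14], a maximum of finitely many affine functions with nonempty level set has a linear error bound.

**Lemma 2** ([25]) *Let $E_k\ge0$ satisfy $E_{k+1}\le(1-\gamma_k)E_k+\gamma_k\zeta_k$ for large $k$, where $\gamma_k\in(0,1)$, $\sum\gamma_k=\infty$ and $\limsup\zeta_k\le0$. Then $E_k\to0$.*

**Lemma 3** *Equip $\mathbb R^{m\times n}$ with the Frobenius inner product and let $N\ne0$. If $|\langle A'-A,N\rangle|\le\frac12\|N\|\|A'-A\|$ for all $A,A'$ in a set $S$, then $S$ lies in a Lipschitz hypersurface.*

*Proof* The component of $A'-A$ along $N$ is at most $1/\sqrt3$ times as long as its component in $N^\perp$. So $S$ is the graph of a Lipschitz function on a subset of $N^\perp$, and this function has a Lipschitz extension to $N^\perp$. □

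## 3 Algorithm and convergence

We first show that (3) has to be changed.

**Example 1** Let $c(x)=\|x\|$, $q(y)=\|y-\bar y\|$ and $A^\top\bar y\ne0$, so that $\Gamma=\{0\}$. Run (3) with least-norm subgradients, $D=I$, $g=0$, $\theta_k=\beta_k=0$, $\alpha_k\to0$, and $\rho_k\in(0,1)$ bounded away from $0$. Then $C_k=\{x\mid\langle x_k,x\rangle\le0\}$.

Suppose that $x_k\to0$. Then $z_k=2\rho_kz+o(1)$, where $z=\|\bar y\|^2A^\top\bar y/\|A^\top\bar y\|^2\neq0$. As $C_k$ is a cone, $P_{C_k}z\to0$. This forces $x_k\ne0$ for large $k$ and $x_k/\|x_k\|\to z/\|z\|$. But $x_{k+1}\in C_k$ gives $\langle x_k,x_{k+1}\rangle\le0$, a contradiction.

The remedy is to work with the always consistent constraints $x\in C$, $Ax-w\in Q$, and to damp the slack $w$ with a weight $\delta_k$ that dominates the viscosity weight $\alpha_k$.

---

**Algorithm 1.** A relaxed inertial and viscosity method with slack

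**Step 1.** Fix a $\rho$-Lipschitz map $g:H_1\to H_1$, a bounded linear operator $D$ with $\langle Dx,x\rangle\ge\mu\|x\|^2$, and $\gamma>0$ with $\nu:=\mu-\gamma\rho>0$. Fix $\tau\in(0,1]$, $\sigma=1$, a radius $R\in(0,\infty)$ and $x_0,x_1,d_0\in H_1$. Put $w_1=0$ and $k=1$.

**Step 2.** Choose $\theta_k\in[0,1)$, $\xi_k\in\partial c(x_k)$ and $\omega_k\in\partial q(Ax_k-w_k)$. Put
$$\begin{aligned}C_k&=\{x\mid c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\\ Q_k&=\{y\mid q(Ax_k-w_k)+\langle\omega_k,y-Ax_k+w_k\rangle\le0\},\end{aligned}$$
$$y_k=x_k+\theta_k(x_k-x_{k-1}),\quad a_k=(I-P_{C_k})y_k,\quad e_k=(I-P_{Q_k})(Ay_k-w_k).$$

**Step 3.** Choose $\alpha_k,\delta_k,\rho_k\in(0,1)$ and $\beta_k\in[0,1)$. Compute
$$t_k=\frac{2\rho_k(\|a_k\|^2+\|e_k\|^2)}{\|a_k+A^*e_k\|^2+\sigma\|e_k\|^2}\qquad(t_k=0\text{ if the denominator vanishes}),$$
$$d_k=-t_k(a_k+A^*e_k)+\tau\beta_kd_{k-1},\qquad z_k=y_k+d_k,$$
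$$\hat x_{k+1}=\alpha_k\gamma g(z_k)+(I-\alpha_kD)P_{C_k}z_k,\qquad \hat w_{k+1}=(1-\delta_k)(w_k+\sigma t_ke_k).$$

**Step 4.** If $\|(\hat x_{k+1},\hat w_{k+1})\|\le R$, accept this pair as $(x_{k+1},w_{k+1})$. Otherwise *restart*: put $(x_{k+1},w_{k+1})=(0,0)$, overwrite $d_k$ by $0$, and double $R$. In both cases increase $k$ by one and return to Step 2.

---

We also allow the choice $\sigma=0$, $R=\infty$, but only for consistent problems. Then $w_k\equiv0$ and Algorithm 1 is exactly (3). Throughout this section we assume:

(i) $\alpha_k\to0$ and $\sum\alpha_k=\infty$;

(ii) $\beta_k^2/\alpha_k\to0$;

(iii) $\theta_k\|x_k-x_{k-1}\|/\alpha_k\to0$;

(iv) $0<\liminf\rho_k\le\limsup\rho_k<1$;

(v) $\delta_k\to0$ and $\alpha_k/\delta_k\to0$.

These conditions need no knowledge of the problem. For example, they hold for
$$\alpha_k=\beta_k=\frac1{k+1},\quad\delta_k=\frac{\log(k+1)}{k+1},\quad\rho_k=\frac12,\quad\theta_k\|x_k-x_{k-1}\|\le\alpha_k^2. \tag{6}$$

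The map $F=D-\gamma g$ is Lipschitz and $\nu$-strongly monotone. If $\Gamma\ne\emptyset$, then $P_\Gamma(I-sF)$ is a contraction for small $s>0$, so there is a unique $x^*\in\Gamma$ with
$$\langle Fx^*,x-x^*\rangle\ge0\qquad\text{for all }x\in\Gamma. \tag{7}$$

Fix $\kappa>0$ with $3\kappa\le\rho_k\le1-3\kappa$ for all $k$. We use the notation
$$u_k=(x_k,w_k),\quad \hat u_k=(\hat x_k,\hat w_k),\quad\bar z_k=P_{C_k}z_k,\quad\tilde w_k=w_k+\sigma t_ke_k,\quad m_k=\|y_k-x_k\|,$$
$$G_k=(a_k+A^*e_k,\,-\sigma e_k),\quad s_k=t_k\|G_k\|,\quad r_k^2=s_k^2+\|\bar z_k-z_k\|^2+\|d_{k-1}\|^2.$$
A point $u=(p,b)$ is *admissible* if $u\in\Omega$ and, when $\sigma=0$, also $b=0$. For such $u$ put
$$E_k(u)=\|u_k-u\|^2+\kappa\|d_{k-1}\|^2,\qquad\hat E_{k+1}(u)=\|\hat u_{k+1}-u\|^2+\kappa\|d_k\|^2.$$
Whenever $d_k$ accompanies $\hat u_{k+1}$, it has its value from Step 3.

Four lemmas prepare the convergence theorems.

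**Lemma 4** *For every admissible $u$,*
$$\|(y_k,w_k)-t_kG_k-u\|^2\le\|(y_k,w_k)-u\|^2-3\kappa s_k^2. \tag{8}$$
*On any set of indices on which $u_k$ is bounded,*
$$c_+(x_k)+q_+(Ax_k-w_k)\le M(r_k+m_k). \tag{9}$$
*Consequently, if $r_k\to0$ and $u_k\rightharpoonup\bar u$ along a subsequence, then $\bar u\in\Omega$.*

*Proof* Put $N_k=\|a_k\|^2+\|e_k\|^2$. Since $p\in C\subset C_k$ and $Ap-b\in Q\subset Q_k$, Lemma 1(i) gives
$$\langle G_k,(y_k,w_k)-u\rangle=\langle a_k,y_k-p\rangle+\langle e_k,(Ay_k-w_k)-(Ap-b)\rangle\ge N_k.$$
For $\sigma=0$ the equality uses $w_k=b=0$. Now $2t_kN_k=s_k^2/\rho_k$ and $1/\rho_k-1\ge3\kappa$, so expanding the square gives (8).

The same inequality shows that $G_k=0$ implies $N_k=0$. Hence $s_k\|G_k\|=2\rho_kN_k$ in all cases. As $\|G_k\|^2\le(2+\|A\|^2)N_k$, we get $\sqrt{N_k}\le Ms_k$. The inclusions $y_k-a_k\in C_k$ and $Ay_k-w_k-e_k\in Q_k$ yield
$$c(x_k)\le\|\xi_k\|(m_k+\|a_k\|),\qquad q(Ax_k-w_k)\le\|\omega_k\|(\|A\|m_k+\|e_k\|).$$
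This proves (9). The last assertion follows from $m_k\to0$ and weak lower semicontinuity. □

**Lemma 5** *Let $R<\infty$. Suppose that a bounded set $S$ contains the origin and that, for all large $k$, $(u_k,d_{k-1})\in S$ implies $(\hat u_{k+1},d_k)\in S$. Then there are finitely many restarts, and $\{u_k\}$ and $\{d_k\}$ are bounded.*

*Proof* After a sufficiently late restart, the state $(u_k,d_{k-1})$ lies in $S$ and stays there. The trial points $\hat u_k$ are then bounded. Since every restart doubles $R$, only finitely many occur. So $\|u_k\|$ is eventually at most the final radius. By (8), $\{s_k\}$ is bounded. Finally, $\|d_k\|\le s_k+\beta_k\|d_{k-1}\|$ and $\beta_k\to0$. □

**Lemma 6** *Let $B$ be a bounded set of admissible points. There are $k_0$, $M$ and $\varepsilon_k\to0$ such that, for all $k\ge k_0$ and $u=(p,b)\in B$,*
$$\begin{aligned}\hat E_{k+1}(u)\le{}&(1-\nu\alpha_k)E_k(u)-\frac\kappa2r_k^2-\delta_k\big(\|w_k\|^2-\|b\|^2\big)\\&+2\alpha_k\langle Fp,p-x_k\rangle+M\delta_k^2\|b\|^2+\varepsilon_k\alpha_k.\end{aligned} \tag{10}$$

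*Proof* Write $E_k=E_k(u)$ and $\Lambda_k=1+r_k+\sqrt{E_k}$. Let $o_k$ stand for any quantity bounded above by $\varepsilon_k\big(r_k^2+\alpha_k(1+E_k)\big)$, where $\varepsilon_k\to0$ does not depend on $u\in B$. The quantities
$$m_k\Lambda_k,\qquad(\alpha_k+\beta_k)r_k\Lambda_k,\qquad\alpha_k^2\Lambda_k^2 \tag{11}$$
are of this type. This follows from $m_k=o(\alpha_k)$, $\alpha_k+\beta_k=o(\sqrt{\alpha_k})$ and $\sqrt{\alpha_k}\,r_k(1+\sqrt{E_k})\le r_k^2+\alpha_k(1+E_k)$.

We have $(z_k,\tilde w_k)=(y_k,w_k)-t_kG_k+(\tau\beta_kd_{k-1},0)$. Hence (8), (11) and Lemma 1(ii) give
$$\|(\bar z_k,\tilde w_k)-u\|^2\le\|u_k-u\|^2-3\kappa s_k^2-\|\bar z_k-z_k\|^2+o_k.$$
Adding $\kappa\|d_k\|^2\le2\kappa s_k^2+2\kappa\beta_k^2r_k^2$, we obtain
$$\|(\bar z_k,\tilde w_k)-u\|^2+\kappa\|d_k\|^2\le E_k-\kappa r_k^2+o_k. \tag{12}$$

Next, $\hat x_{k+1}=\bar z_k-\alpha_kh_k$ with $h_k=D\bar z_k-\gamma g(z_k)$. Both $z_k$ and $\bar z_k$ lie within $m_k+3r_k$ of $x_k$, so $\|h_k-Fx_k\|\le M(m_k+r_k)$. Also $\|Fx_k\|\le M\Lambda_k$. Expanding the square and using (11) and strong monotonicity,
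$$\begin{aligned}\|\hat x_{k+1}-p\|^2&\le\|\bar z_k-p\|^2-2\alpha_k\langle Fx_k,x_k-p\rangle+o_k\\&\le\|\bar z_k-p\|^2-2\nu\alpha_k\|x_k-p\|^2+2\alpha_k\langle Fp,p-x_k\rangle+o_k.\end{aligned} \tag{13}$$

Put $W_k=\|w_k-b\|$. The function $w\mapsto\langle w,w-b\rangle$ is convex with gradient $2w-b$, and $\|\tilde w_k-w_k\|\le r_k$. Therefore
$$\begin{aligned}\|\hat w_{k+1}-b\|^2-\|\tilde w_k-b\|^2&=-2\delta_k\langle\tilde w_k,\tilde w_k-b\rangle+\delta_k^2\|\tilde w_k\|^2\\&\le-2\delta_k\langle w_k,w_k-b\rangle+2\delta_kr_k(2W_k+\|b\|)+\delta_k^2(r_k+W_k+\|b\|)^2\\&\le-\delta_k\big(W_k^2+\|w_k\|^2-\|b\|^2\big)+\frac\kappa4r_k^2+M\delta_k^2\big(r_k^2+W_k^2+\|b\|^2\big).\end{aligned}$$
Add this to (12) and (13). For large $k$,
$$(\nu+\varepsilon_k)\alpha_kE_k\le2\nu\alpha_k\big(\|x_k-p\|^2+W_k^2+\kappa r_k^2\big).$$
By (v), the multiples $(2\nu\alpha_k+M\delta_k^2)W_k^2$ are absorbed by $-\delta_kW_k^2$. The terms $o(1)r_k^2$ are absorbed by $-\frac\kappa4r_k^2$. What remains is (10). □

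**Lemma 7** *Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty, closed and convex. Let $\mathcal E(C,Q)$ be the set of matrices for which (1) is inconsistent and $\Gamma$ is not a singleton. Then $\mathcal E(C,Q)$ is thin.*

*Proof* We split $\mathcal E(C,Q)$ into two parts and attach to each matrix a finite list of vectors, its *witness*. For two matrices $A,A'$ in the same part, put $\Delta=A'-A$ and mark the objects belonging to $A'$ by primes. We shall find matrices $N_1,N_2$ such that
$$\langle\Delta,N_1\rangle\ge0\ge\langle\Delta,N_2\rangle. \tag{14}$$
They will depend continuously on the two witnesses, and will be equal and nonzero when the witnesses coincide.

**Case 1** $\Gamma$ contains two points $x\ne\tilde x$. Inconsistency then gives $v\ne0$, and the witness is $(v,x,\tilde x)$. For $p\in\Gamma$ and $p'\in\Gamma'$ we have $(p',v'-\Delta p')\in\Omega$ and $(p,v+\Delta p)\in\Omega'$. Applying (4) to both pairs and adding gives
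$$\langle v',\Delta p\rangle-\langle v,\Delta p'\rangle\ge\|v-v'\|^2\ge0.$$
The choices $(p,p')=(x,\tilde x')$ and $(p,p')=(\tilde x,x')$ give (14) with
$$N_1=v'x^\top-v(\tilde x')^\top,\qquad N_2=v(x')^\top-v'\tilde x^\top.$$
For equal witnesses, both equal $v(x-\tilde x)^\top\ne0$.

**Case 2** $\Gamma=\emptyset$. Take $(x_j,w_j)\in\Omega$ with $w_j\to v$. Then $\|x_j\|\to\infty$, since a cluster point would lie in $\Gamma$. Along a subsequence, $x_j/\|x_j\|$ tends to a unit vector $p$, and $(Ax_j-w_j)/\|x_j\|\to Ap$. Thus $p\in C_\infty$ and $Ap\in Q_\infty$, where $C_\infty$ and $Q_\infty$ are the recession cones [23, Theorem 8.2].

The convex set $A(C)-Q\subset\mathbb R^m$ does not contain $0$. So there is a unit vector $h$ with $\langle h,Ax-y\rangle\ge0$ on $C\times Q$, and hence also on $C_\infty\times Q_\infty$. The witness is $(h,p)$. Taking $(x,y)=(p',A'p')$ gives $\langle h,\Delta p'\rangle\le0$, and by symmetry $\langle h',\Delta p\rangle\ge0$. This is (14) with $N_1=h'p^\top$ and $N_2=h(p')^\top$.

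In either case, fix a witness and let $N\ne0$ be the corresponding common value of $N_1$ and $N_2$. If two witnesses lie in a small open neighbourhood of the fixed one, then $\|N_i-N\|\le\frac12\|N\|$ for $i=1,2$ in the Frobenius norm. By (14), $|\langle\Delta,N\rangle|\le\frac12\|N\|\|\Delta\|$. By Lemma 3, the matrices whose witnesses lie in this neighbourhood belong to one Lipschitz hypersurface. Countably many such neighbourhoods cover all witnesses. □

We can now describe the behaviour of Algorithm 1.

**Theorem 1** *Assume (i)–(v), and let $\sigma=1$ and $R<\infty$.*

(a) *If (1) is consistent, then $(x_k,w_k)\to(x^*,0)$ strongly. The same holds for $\sigma=0$, $R=\infty$.*

(b) *If $H_1$ and $H_2$ are finite-dimensional and $\Gamma$ is nonempty and bounded, then $\operatorname{dist}(x_k,\Gamma)\to0$ and $w_k\to v$.*

(c) *If $\Gamma\ne\emptyset$, $c$ and $q$ are $\varphi$-regular, and $\eta_k:=\delta_k\varphi(\sqrt{\alpha_k})/\alpha_k\to0$, then $(x_k,w_k)\to(x^*,v)$ strongly.*

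(d) *In cases (a)–(c) there are finitely many restarts. If $\Gamma=\emptyset$, there are infinitely many.*

*Proof* **Parts (a) and (c).** Put $u^*=(x^*,v)$, $E_k=E_k(u^*)$ and $\hat E_k=\hat E_k(u^*)$. We claim that for every $T>0$ there is a sequence $\varepsilon_k'\to0$ such that
$$\hat E_{k+1}\le(1-\nu\alpha_k)E_k-\frac\kappa4r_k^2-\delta_k\|w_k-v\|^2+2\alpha_k\langle Fx^*,x^*-x_k\rangle+\varepsilon_k'\alpha_k \tag{15}$$
for all large $k$ with $E_k\le T$. In case (a) we have $v=0$, and (15) follows from (10) without any restriction on $E_k$.

In case (c), apply (4) to the pair $\big(P_Cx_k,\ AP_Cx_k-P_Q(Ax_k-w_k)\big)\in\Omega$. Then use regularity, (9), (5) and $m_k=o(\alpha_k)$. For $E_k\le T$ this gives
$$\begin{aligned}\langle v,v-w_k\rangle&\le\|v\|\big(\|A\|\operatorname{dist}(x_k,C)+\operatorname{dist}(Ax_k-w_k,Q)\big)\\&\le M\varphi(\sqrt{\alpha_k})\big(1+r_k/\sqrt{\alpha_k}\big).\end{aligned}$$
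Hence $2\delta_k\langle v,v-w_k\rangle\le M\eta_k(\alpha_k+r_k^2)$. By (5), also $\delta_k^2\le\eta_k^2\alpha_k/\varphi(1)^2$. Since
$$\|w_k\|^2-\|v\|^2=\|w_k-v\|^2-2\langle v,v-w_k\rangle,$$
(10) implies (15).

Let $T_0=\max\{\|u^*\|^2,\ 2/\nu+4\|Fx^*\|^2/\nu^2\}$. We have $2\langle Fx^*,x^*-x_k\rangle\le\frac\nu2E_k+2\|Fx^*\|^2/\nu$. So, for large $k$, (15) implies
$$\hat E_{k+1}\le\Big(1-\frac{\nu\alpha_k}2\Big)E_k+\frac{\nu\alpha_k}2T_0\le\max\{E_k,T_0\}.$$
If $R=\infty$, we are in case (a), and this bounds $\{E_k\}$ directly. If $R<\infty$, take $T=T_0$ and apply Lemma 5 to the set of states with $E_k\le T_0$. In both situations, $\{E_k\}$ is bounded and restarts eventually stop.

Now use (15) with $T>\sup E_k$. For large $k$ it reads $E_{k+1}\le(1-\nu\alpha_k)E_k+\alpha_k\zeta_k$, where
$$\zeta_k=2\langle Fx^*,x^*-x_k\rangle-\frac{\kappa r_k^2}{4\alpha_k}-\frac{\delta_k}{\alpha_k}\|w_k-v\|^2+\varepsilon_k'.$$
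Suppose that $\zeta_k\ge\epsilon>0$ along a subsequence. The first term is bounded, so $r_k\to0$ and $w_k\to v$ along it. Passing to a further subsequence, $x_k\rightharpoonup\bar x$, and $\bar x\in\Gamma$ by Lemma 4. Then $\epsilon\le2\langle Fx^*,x^*-\bar x\rangle$, contrary to (7). Thus $\limsup\zeta_k\le0$, and $E_k\to0$ by Lemma 2.

**Part (b).** Put
$$V_k=\min_{p\in\Gamma}E_k(p,v),\qquad\hat V_k=\min_{p\in\Gamma}\hat E_k(p,v),\qquad J_k=\frac{\kappa r_k^2}{2\delta_k}+\|w_k\|^2.$$
Fix $\epsilon>0$ and $T\ge2\epsilon$. Apply Lemma 6 with $B=\Gamma\times\{v\}$ and $p=P_\Gamma x_k$. On the indices with $V_k\le T$ we get
$$\hat V_{k+1}\le V_k-\delta_k\big(J_k-\|v\|^2\big)+o(\delta_k). \tag{16}$$

There is $\eta>0$ such that $J_k\ge\|v\|^2+2\eta$ for all large $k$ with $\epsilon\le V_k\le T$. Otherwise, along a subsequence of such indices, $\limsup J_k\le\|v\|^2$ and $u_k\to(\bar x,\bar w)$. Then $r_k\to0$, $(\bar x,\bar w)\in\Omega$ and $\|\bar w\|\le\|v\|$. So $\bar w=v$ and $\bar x\in\Gamma$. As $\|d_{k-1}\|\le r_k$, we obtain $V_k\to0$ along the subsequence, a contradiction.

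Consequently, for large $k$, (16) gives
$$\epsilon\le V_k\le T\ \Longrightarrow\ \hat V_{k+1}\le V_k-\eta\delta_k,\qquad\quad V_k\le\epsilon\ \Longrightarrow\ \hat V_{k+1}\le2\epsilon. \tag{17}$$
First take $\epsilon=1$ and $T=2+\operatorname{dist}(0,\Gamma)^2+\|v\|^2$. The set of states with $V_k\le T$ satisfies the hypotheses of Lemma 5. Hence restarts stop and $\{V_k\}$ is bounded.

Next take any $\epsilon>0$ and $T\ge\max\{2\epsilon,\sup V_k\}$. Since $\sum\delta_k=\infty$, (17) forces $V_k\le\epsilon$ at arbitrarily late indices. From such an index on, it gives $V_k\le2\epsilon$. Thus $V_k\to0$.

**Part (d).** The first assertion was proved above. Suppose that there are finitely many restarts, so that $\{u_k\}$ is bounded. For each $u=(p,b)\in\Omega$, (10) gives
$$E_{k+1}(u)\le E_k(u)-\delta_k(J_k-\|b\|^2)+o(\delta_k).$$
Since $\sum\delta_k=\infty$, it follows that $\liminf J_k\le\|b\|^2$. Taking the infimum over $u$ gives $\liminf J_k\le\|v\|^2$. By Lemma 4, a subsequence of $\{u_k\}$ converges weakly to some $(\bar x,\bar w)\in\Omega$ with $\|\bar w\|\le\|v\|$. Hence $\bar x\in\Gamma$. □

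Part (a) with $\sigma=0$ and $R=\infty$ contains [10, Theorem 1]. The next theorem is our main result.

**Theorem 2** *Let $c:\mathbb R^n\to\mathbb R$ and $q:\mathbb R^m\to\mathbb R$ be convex, with $C$ and $Q$ nonempty. There is a thin set $\mathcal E\subset\mathbb R^{m\times n}$, depending only on $C$ and $Q$, such that the following holds for every $A\notin\mathcal E$. The set $\Gamma$ is nonempty, and every run of Algorithm 1 with $\sigma=1$, $R<\infty$ and (i)–(v) has finitely many restarts and satisfies*
$$x_k\to x^*\in\Gamma,\qquad w_k\to v.$$

*Proof* Take $\mathcal E=\mathcal E(C,Q)$ from Lemma 7. For $A\notin\mathcal E$, either (1) is consistent and Theorem 1(a) applies, or $\Gamma=\{x^*\}$ and Theorem 1(b) applies. □

For common constraints, the same parameters also handle the exceptional matrices.

**Corollary 1** *Suppose that each of $c$ and $q$ takes a negative value or is a semialgebraic function on a Euclidean space. Then Algorithm 1 with $\sigma=1$, $R<\infty$ and the parameters (6) satisfies $x_k\to x^*$ strongly for every $A$ with $\Gamma\ne\emptyset$.*

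*Proof* If $c(\bar x)<0$, convexity on the segment $[x,\bar x]$ gives $\operatorname{dist}(x,C)\le\|x-\bar x\|\,c_+(x)/|c(\bar x)|$. If $c$ is semialgebraic, the Łojasiewicz inequality [3, Corollary 2.6.7] gives, on each ball, $\operatorname{dist}(x,C)\le Kc_+(x)^s$ for some $K,s>0$. The same holds for $q$. Both functions are therefore regular for the modulus $\varphi(t)=\big(\log(e^2+1/t)\big)^{-2}$. For (6) we have $\eta_k=O(1/\log k)$, so Theorem 1(c) applies. □

The signal and image models of [10] have $Q=\{y\}$, with $C$ an $\ell_1$-ball or a box. With their usual semialgebraic descriptions, Corollary 1 gives convergence to a constrained least squares solution for every $A$ and every observation $y$.

## 4 Optimality results

Throughout this section $n\ge3$ and $m\ge1$. A *first-order method* knows $A$ and $q$ completely and may use a random seed. At step $k$ it queries a point, receives the value and the least-norm subgradient of $c$ there, and outputs a point $x_k$. For fixed $q$, queries and outputs are arbitrary measurable functions of $A$, the seed and the answers received so far. Memory and computation are unrestricted. Algorithm 1 with the parameters (6), $\theta_k=0$ and least-norm subgradients is an example, and it remains one for any other fixed sequence $\{\delta_k\}$.

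### 4.1 A family of hard problems

Fix $q(y)=1-y_1$, which has a linear error bound. Let $\mathcal A$ be the $(mn-1)$-dimensional cube of matrices with $A_{12}=0$ and all other entries in $(0,1)$. Let $\mathbb P$ be the product of the uniform distribution on $\mathcal A$ and the law of the seed. A method *solves* $c$ if, $\mathbb P$-almost surely, its outputs converge to a point of $\Gamma$.

**Lemma 8** *Suppose that a method solves every convex $c$ that has a nonempty compact level set and a linear error bound. Then there are positive numbers $b_j\to0$ with the following property. If a modulus $\varphi$ satisfies $\varphi(b_j)\ge2^{-j}$ for infinitely many $j$, then there is a $\varphi$-regular convex $c$, with nonempty compact level set, for which the outputs diverge $\mathbb P$-almost surely.*

*Proof* **Step 1: a hyperplane that is never queried.** Let $\mathcal P$ be the countable class of maxima of finitely many affine functions with rational coefficients. For $f_1,\dots,f_{k-1}\in\mathcal P$, consider the $k$-th query that the method makes when its $i$-th query is answered according to $f_i$. This gives countably many random vectors. The third coordinate of each has at most countably many atoms. Choose $a\in[0,1)$ that is none of these atoms.

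Put $a^{[i]}=4^{-i}\lfloor4^ia\rfloor$ and
$$h(t)=\sup_{i\ge0}\big\{(1+2^{-i})|t-a^{[i]}|-2\cdot4^{-i}\big\}.$$
This function is convex, and $|t-a|\le h(t)\le2|t-a|$. If $|t-a^{[i]}|>8\cdot2^{-i}$, each term with index larger than $i$ is at most
$$(1+2^{-i-1})|t-a^{[i]}|+2\cdot4^{-i},$$
which is at most the $i$-th term. So near every $t\ne a$ the supremum reduces to finitely many terms.

For $p=(p_1,\dots,p_n)$ define
$$c_0(p)=\max\{h(p_3),\ p_1,\ -5-p_1,\ |p_2|-1,\ |p_4|,\dots,|p_n|\}.$$
Call $f$ *elementary* if it is the maximum of $c_0$ and finitely many rational affine functions, and its level set $\{f\le0\}$ is nonempty. Replacing $h(p_3)$ by $|p_3-a|$ gives a polyhedral minorant of $f$ with the same level set. By Hoffman's theorem, $f$ has a linear error bound, so the method solves it. For every $A\in\mathcal A$ we have $(Ap)_1=A_{11}p_1+A_{13}a<1$ on the level set. Hence $\Gamma$ consists of the maximizers of $p_1$ on that set.

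Near each point with $p_3\ne a$, an elementary $f$ agrees with a member of $\mathcal P$. By induction on $k$ and the choice of $a$, almost surely no query made on $f$ lies in the hyperplane $p_3=a$. The complement of this hyperplane is the increasing union of the open sets
$$U_K=\{p\mid\|p\|<K,\ |p_3-a|>1/K\},\qquad K=1,2,\dots.$$

**Step 2: one stage of the construction.** A state $(f,L,K)$ consists of a rational $L\in[-4,0]$, a positive integer $K$, and an elementary $f$ with level set
$$B_L=[-5,L]\times[-1,1]\times\{a\}\times\{0\}^{n-3}.$$
The initial state is $(c_0,0,1)$. *Stage $j$* uses the affine functions
$$l_1=p_1-L+2^{-j}(1-p_2),\quad l_2=p_1-L+2^{-j}(3+p_2),\quad l_3=p_1-L+4\cdot2^{-j},$$
which satisfy $p_1-L\le l_1\le l_2\le l_3$ for $|p_2|\le1$.

For $i=1$ and then $i=2$, proceed as follows. Replace $f$ by $\max\{f,l_i/(7K^2)\}$. Now $\Gamma$ is a single point, whose second coordinate is $1$ for $i=1$ and $-1$ for $i=2$. By Step 1, we can choose $k\ge j$ and then enlarge $K$ so that, with probability at least $1-2^{-j}$, the run on $f$ has the property
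$$\text{the first $k$ queries lie in }U_K\quad\text{and}\quad(-1)^{i-1}(x_k)_2\ge\tfrac12. \tag{18}$$
Take the least possible $k$, and then the least possible $K$.

Finally, replace $f$ by $\max\{f,l_3/(7K^2)\}$ and $L$ by $L-4\cdot2^{-j}$. This ends the stage.

**Step 3: divergence.** Given an infinite set $J$ of positive integers, perform the stages $j\in J$ in increasing order. Since $\sum_j4\cdot2^{-j}=4$, the level $L$ remains in $[-4,0]$ and decreases to a limit $L_\infty$. Every $l_i$ is at most $7\max\{1,\|p\|\}$. Hence the functions $f$ increase to a finite convex function $c_J$, whose level set is $B_{L_\infty}$.

Once $K$ has been chosen in (18), every affine function added later is at most $1/K$ on $U_K$, while $h(p_3)>1/K$ there. So $c_J$ agrees with the current $f$ on the open set $U_K$. On the event (18), the first $k$ steps of the runs on $f$ and on $c_J$ therefore coincide. By the Borel–Cantelli lemma, almost surely both events (18) occur for all large $j\in J$. The outputs on $c_J$ thus diverge almost surely.

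**Step 4: the error bound.** The weight $1/(7K^2)$ given to $l_3$ in stage $j$ depends only on $J\cap[1,j]$. It is therefore at least some $\lambda_j\in(0,1)$ that is independent of $J$. Put $b_j=2^{-j}\lambda_j$. Given $\varphi$ as in the statement, take
$$J=\{j\mid\varphi(b_j)\ge2^{-j}\}.$$

For a point $p$, put $s=\max\{p_1-L_\infty,0\}$. Then $\operatorname{dist}(p,B_{L_\infty})\le n\,c_J(p)+s$. Suppose that $s>0$, and let $j$ be the first element of $J$ with
$$S_j:=4\sum_{i\in J,\ i>j}2^{-i}\le s/2.$$
The function $l_3$ of stage $j$ equals $s-S_j$ at $p$, so $c_J(p)\ge\lambda_js/2$.

If $j=\min J$, this bounds $s$ by a fixed multiple of $c_J(p)$. Otherwise the predecessor $j'$ of $j$ in $J$ satisfies $s/2<S_{j'}\le8\cdot2^{-j}$. Then $2^js/16<1$, and (5) gives
$$\varphi(c_J(p))\ge\varphi\Big(\frac{2^js}{16}\,b_j\Big)\ge\frac{2^js}{16}\,\varphi(b_j)\ge\frac s{16}.$$
Since $t/\varphi(t)$ is bounded on bounded intervals, $c_J$ is $\varphi$-regular. □

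### 4.2 Exceptional matrices and error bounds

**Theorem 3** *Let $n\ge3$. For every first-order method there are convex $c$ and $q$, with $C$ nonempty and compact and $Q$ a half-space, with the following property. The set of matrices for which the outputs, with positive probability, do not converge to a point of $\Gamma$ has positive $(mn-1)$-dimensional Hausdorff measure.*

*Proof* By Fubini's theorem on $\mathcal A$, it suffices to find a function $c$ with nonempty compact level set that the method does not solve. If the hypothesis of Lemma 8 fails, there is such a function already. Otherwise apply the lemma to the modulus
$$\varphi(t)=\sum_{j\ge1}2^{-j}\min\{1,t/b_j\},$$
which satisfies $\varphi(b_j)\ge2^{-j}$ for all $j$. □

Thus no first-order method improves the bound $mn-1$ that Theorem 2 gives for the dimension of the exceptional set. The last theorem determines which error bounds allow the exceptions to be removed.

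**Theorem 4** *Let $n\ge3$, and let $\mathcal M$ be a nonempty family of moduli. Call $(c,q,A)$ an $\mathcal M$-problem if $\Gamma\ne\emptyset$ and $c,q$ are $\varphi$-regular for some $\varphi\in\mathcal M$. The following are equivalent.*

(a) *Some first-order method converges almost surely to a point of $\Gamma$ on every $\mathcal M$-problem with $A\in\mathbb R^{m\times n}$.*

(b) *There is a modulus $\psi$ such that every $\varphi\in\mathcal M$ satisfies $\varphi(t)=O(\psi(t))$ as $t\to0$.*

(c) *For every $\{\alpha_k\}$ satisfying (i), there is $\{\delta_k\}$ satisfying (v) such that Algorithm 1, with $\sigma=1$, $R<\infty$ and (ii)–(iv), converges strongly to $x^*$ on every $\mathcal M$-problem in real Hilbert spaces.*

*Proof* Assume (a). A linear error bound implies $\varphi$-regularity for every $\varphi$, so the method satisfies the hypothesis of Lemma 8. By (a) and that lemma, each $\varphi\in\mathcal M$ has $\varphi(b_j)<2^{-j}$ for all large $j$. Define the modulus
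$$\psi(t)=\sum_{j\ge1}2^{-j}\min\{1,t/b_{j+1}\}.$$
For small $t>0$, let $j$ be the largest index with $b_j\ge t$. Then $t>b_{j+1}$, and $j\to\infty$ as $t\to0$. For sufficiently small $t$ we get
$$\varphi(t)\le\varphi(b_j)<2^{-j}\le\psi(t),$$
which proves (b).

Assume (b), and put
$$\delta_k=\min\big\{\tfrac12,\ \alpha_k\,\psi(\sqrt{\alpha_k})^{-1/2}\big\}.$$
By (5), $\psi(\sqrt{\alpha_k})\ge\psi(1)\sqrt{\alpha_k}$, so the second entry of the minimum tends to $0$. For large $k$, both $\alpha_k/\delta_k$ and $\delta_k\psi(\sqrt{\alpha_k})/\alpha_k$ equal $\psi(\sqrt{\alpha_k})^{1/2}$, which tends to $0$. The constraints of every $\mathcal M$-problem are $\psi$-regular, so Theorem 1(c) gives (c).

Finally, (c) implies (a) because Algorithm 1 with fixed parameter sequences and $\theta_k=0$ is a first-order method. □

## 5 Conclusions

A damped slack variable and a restart rule extend the relaxed inertial and viscosity method of [10] to inconsistent problems. In Euclidean spaces, the resulting method converges to a best approximate solution for arbitrary convex constraints with nonempty level sets and for all matrices outside a thin set. For $n\ge3$, no first-order method can guarantee an exceptional set of smaller dimension, and every family of error bounds that some first-order method can handle is handled by this one. The results are asymptotic: we prove no convergence rates and report no numerical experiments.
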